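# Reconstructing Run Structure from Two Random Traces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trace of a binary string $t$ of length $n$ is formed by deleting each bit independently with probability $q$. Batu, Kannan, Khanna and McGregor showed that for $q=n^{-1/2-\epsilon}$, the run structure of any string can be recovered from $O(1/\epsilon)$ traces. We ask how much of this structure a bounded number of traces reveals at higher deletion rates. We measure error by *run distance*, which charges 1 for each missing or spurious run and charges the relative error in the length of every other run.

For every string and every known $q\in[1/n,1/2]$, we show that *two* traces suffice to reach expected run distance $O(q^2n\log(1/q))$ in polynomial time. For any constant number of traces, this is optimal up to the logarithm: $m$ traces leave worst-case error $\Omega(q^2n/m)$ once $n\ge 1100m/q^2$. A single trace leaves $\Omega(qn)$ once $n\ge 600/q$. For strings with runs of bounded length, the same bounds hold in edit distance. We also show that $n^{-1/2}$ is the exact threshold for recovering the sequence of runs from a bounded number of traces, and that two traces reach it.

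## 1 Introduction

An unknown string $t\in\{0,1\}^n$ is sent several times through a *deletion channel*, which removes each bit independently with probability $q$. Each received string is called a *trace*. Suppose that the number of traces is a constant, however long $t$ may be. What can be learned about $t$?

Exact reconstruction is impossible as soon as $qn$ is large, because the length of a long run cannot be measured accurately enough. Batu, Kannan, Khanna and McGregor [3] showed that the *structure* of $t$ survives much longer. For $q=n^{-1/2-\epsilon}$, a variant of their Bitwise Majority Alignment algorithm uses $O(1/\epsilon)$ traces to find a string with the same sequence of runs as $t$. Runs shorter than $\sqrt n$ get their exact lengths, and the others get relative error $o(1)$. In the evolutionary setting that motivates [3], the number of observed descendants is limited, but the mutation rate has no reason to vanish with $n$. We therefore ask what becomes of this structure theorem above $n^{-1/2}$, and in particular at constant $q$.

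Later work on arbitrary strings has mostly sought exact reconstruction from many traces. Polynomially many suffice for $q\le n^{-1/3-\epsilon}$ [7], and even for $q\le n^{-\epsilon}$ [13]. For constant $q$, quasipolynomially many suffice [4] and polynomially many do not [12]. Algorithms based on run lengths are known for classes of strings with long runs, for both exact [1] and approximate [10] reconstruction.

With constantly many traces, the strong known results concern *random* strings. Chakraborty, Das and Krauthgamer [5] obtain edit distance $O(q^2n\log(1/q))$ from three traces, and they also allow insertions. More traces give smaller error [6, 8]. Sabary, Yaakobi and Yucovich [15] study maximum likelihood decoding from two traces, and identify runs and alternating segments as the sources of an average error rate of order $q^2$. For arbitrary strings, Chen et al. [9] improve on the error of a single trace by a lower-order term, and ask for positive results with several traces. We know of no earlier result that reduces the structural error of every string to $o(qn)$, uniformly in $n$, from a bounded number of traces.

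**1.1 Our Techniques and Results:** Throughout, $1/n\le q\le 1/2$, the value of $q$ is known, and all implied constants are absolute.

Our main result (Theorem 4.1) is that two traces of any string suffice to reach expected run distance $O(q^2n\log(1/q))$. This improves on the $O(qn)$ error of a trace once $q$ is below a small absolute constant. It also gives expected edit distance $O(\Lambda q^2n\log(1/q))$ for *every* string whose runs have length at most $\Lambda$, however repetitive the string is (Corollary 4.1). For deletions, the average-case accuracy of [5] is thus attainable in the worst case over strings with bounded runs, and with one trace fewer.

Theorem 4.2 gives lower bounds of $\Omega(qn)$ for one trace when $n\ge600/q$, and $\Omega(q^2n/m)$ for $m$ traces when $n\ge1100m/q^2$. So the second trace essentially squares the error rate, and no constant number of further traces improves the exponent. We do not know whether the logarithm is necessary.

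When $q=o(n^{-1/2})$, two traces give, with high probability, the exact sequence of runs with total relative error $o(1)$ in their lengths (Theorem 3.1). Unlike [3], this does not promise exact lengths for all runs shorter than $\sqrt n$. When $q=\omega(n^{-1/2})$, no bounded number of traces determines even the number of runs (Theorem 4.3).

Our algorithm moves two pointers through the runs of the traces by a deterministic rule. The rule loses its place only $O(q^2n)$ times in expectation. To recover, the algorithm may skip a run at a penalty, and it chooses the cheapest alignment that results.

For a repetitive string, this alignment may be far from the true one, and we do not try to show otherwise. Instead we show that *every* alignment with few conflicts and few skips pays for nearly all actual deletions, each at its correct place. The reason is that the rule cannot anticipate a random deletion, while the choice of skips carries little information. The cheapest alignment then has almost nothing left to spend on false repairs.

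Pointer-based alignment comes from [3], and look-ahead has been used with it as a heuristic [14]. Setting a penalty to pay for a union bound is a standard idea in model selection [2].

## 2 Preliminaries

A *run* is a maximal substring of equal bits. The runs of $t$ are $L_1,\dots,L_N$, with lengths $l_1,\dots,l_N$. We put $l_i=0$ for $i\notin[1,N]$. For positive integers $y,y'$, let $\rho(y,y')=|y-y'|/\max(y,y')$.

DEFINITION 2.1. (RUN DISTANCE) *Consider an order-preserving partial matching between the runs of two strings, in which matched runs have the same bit value. Charge 1 for each unmatched run, and $\rho(y,y')$ for each matched pair of lengths $y,y'$. The* run distance *$\Delta$ is the least total charge of such a matching.*

The function $\rho$ is a metric, being the Jaccard distance between $[0,y]$ and $[0,y']$. Composing matchings shows that $\Delta$ satisfies the triangle inequality. This remains true for lists of runs in which neighbors may have the same bit value. Strings at distance less than 1 have the same number of runs, with the same bit values.

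The two traces are $r_1$ and $r_2$. Let $K_i$ and $K_i'$ be the numbers of bits that they lose from $L_i$, and let $D=\sum_i(K_i+K_i')$.

DEFINITION 2.2. *A run of $t$* vanishes *in a trace if all its bits are deleted. A run of a trace is* clean *if it consists of all the bits of one run of $t$ and nothing else. Each bit of $L_i$ has* weight *$w_i=1/l_i$ if $l_i\ge2$, and $w_i=1/4$ if $l_i=1$. The total deleted weight is $W=\sum_i w_i(K_i+K_i')$.*

LEMMA 2.1. *If $s$ is obtained from $t$ by deleting bits of total weight $w$, then $\Delta(s,t)\le12w$.*

*Proof.* Suppose $L_i$ loses $k_i$ bits. Shortening the runs and removing the empty ones costs $\sum k_i/l_i\le4w$, and at most $4w$ runs are removed. It remains to fuse neighbors with equal bit values. There is at most one fusion per removed run, and each costs at most 2. ∎

**2.1 The Runwise Alignment Algorithm:** Let $u_1,\dots,u_M$ and $v_1,\dots,v_{M'}$ be the run lengths of $r_1$ and $r_2$. For a sequence of lengths and an integer $c\ge1$, let $\pi_c$ be the length of its longest common prefix with the *pattern* $1,c,1,c,\dots$. For a string, $\pi_c$ refers to its sequence of run lengths.

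A *state* is a pair of pointers $(a,b)$. If $a\le M$ and $b\le M'$, exactly one *step* leaves this state.

If $u_a=v_b$, the step is *plain*. It advances both pointers by one and has cost 0.

Otherwise the step is a *conflict*. Put
$$y=\min(u_a,v_b),\quad c=|u_a-v_b|,\quad p_u=\pi_c(u_{a+1},u_{a+2},\dots),\quad p_v=\pi_c(v_{b+1},v_{b+2},\dots).$$
Of $p_u$ and $p_v$, let $p$ belong to the trace showing the longer run, and $p'$ to the other trace.

- The step is a *split* if $p'=p+2$, or if $y=c$, $p'\ge2$ and $p'\ne p$. The pointer at the longer run advances by one, the other pointer advances by three, and the cost is $1/4$. The step's *repair* inserts one opposite bit into the longer run, making three runs of lengths $y,1,c$.
- Otherwise the step is a *stretch*. Both pointers advance by one, and the cost is $\rho(u_a,v_b)$. Its repair lengthens the shorter run to $y+c$.

For example, $(5,4)$ against $(2,1,3,4)$ begins with a split, while $(3,1,1,4)$ against $(2,1,1,4)$ begins with a stretch.

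The *walk* from a state follows steps until a pointer leaves its trace. A *skip* advances just one pointer, by one. A *path* is a sequence of steps and skips from $(1,1)$ to $(M+1,M'+1)$. The *price* of a path with $\kappa$ conflicts and $s$ skips is
$$(\text{total cost of its steps})+\tau\kappa+\beta s,\qquad \tau=480q,\quad \beta=16\ln(1/q)+64.$$

> **Runwise Alignment**$(r_1,r_2)$
>
> 1. Find a path of least price.
> 2. Apply to $r_1$ all repairs of this path that fall on $r_1$, and output the result.

One scan of each trace finds the longest 2-periodic sequence of run lengths starting at each index. After that, any step can be computed with $O(1)$ operations. So a walk takes $O(n)$ arithmetic operations, and dynamic programming finds the cheapest path with $O(n^2)$.

## 3 Reconstructing Structure at Low Deletion Rates

We first study the rule when its pointers are correctly placed. The lemmas of this section hold for the whole range of $q$.

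Call $k$ a *break* if $l_k\ne l_{k+2}$. In particular, $N$ is a break. If $i<N$ and $i-1$ or $i$ is a break, let $i^*$ be the least break greater than $i$. Otherwise let $i^*=i$.

The *zone* of $i\in[1,N]$ is the interval of indices $Z(i)=[i-6,i^*+6]$. Let $n_i$ be the total length of its runs. Call $i$ *interior* if $Z(i)\subseteq[1,N]$. A trace has a *lone deletion at $i$* if $i$ is interior, the trace loses exactly one bit from the runs of $Z(i)$, and that bit is in $L_i$.

LEMMA 3.1. *Every integer lies in at most 15 zones. Hence $\sum_i n_i\le15n$, and at most 30 indices are not interior.*

*Proof.* If $k\in Z(i)$, then either $|i-k|\le6$ or $i<k-6\le i^*$. In the second case, the greatest break below $k-6$ is $i-1$ or $i$, which leaves two choices for $i$. The zone of an index that is not interior contains $0$ or $N+1$. ∎

LEMMA 3.2. *Suppose $r_1$ has a lone deletion at $i$, and its run number $A-1$ contains $L_{i-1}$. Suppose $v_{B+k}=l_{i+k}$ for $-1\le k\le i^*-i+2$. Then the walk from $(A-1,B-1)$ begins as follows.*

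*(a) If $l_i\ge2$, it makes a plain step and then a stretch.*

*(b) If $l_i=1$ and $l_{i-1}\ne l_{i+1}$, it makes a split.*

*(c) If $l_i=1$ and $l_{i-1}=l_{i+1}$, it makes either a split or a stretch of cost $1/2$.*

*Proof.* (a) After the plain step, the lengths are $l_i-1$ and $l_i$, so $c=1$. Both traces continue with $l_{i+1},\dots,l_{i^*+2}$. These lengths are not all 1, because if $l_{i+2}=1$ then $i$ is a break, and so $i^*>i$ is a break too. Hence $p=p'$.

(b) The lengths are $l_{i-1}+l_{i+1}$ and $l_{i-1}$, so $c=l_{i+1}$. Since $i-1$ is a break, so is $i^*>i$. Thus $l_i,l_{i+1},\dots$ first departs from the pattern at an index in $[i+2,i^*+2]$. Trace $r_2$ continues from $l_i$ and trace $r_1$ from $l_{i+2}$. Hence $p'=p+2$.

(c) The lengths are $2l_{i-1}$ and $l_{i-1}$. ∎

In a long periodic region, the look-ahead will often meet further deletions. The next lemma, proved in the appendix, shows that they rarely mislead it.

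LEMMA 3.3. *If $U,V$ are independent traces of any string and $c\ge1$, then $\Pr(\pi_c(V)=\pi_c(U)+2)\le14qc$.*

Let $a(i)$ be one plus the number of runs of $r_1$ whose first bit comes from $L_1,\dots,L_{i-1}$. Define $b(i)$ likewise for $r_2$. The *true states* are $\sigma_i=(a(i),b(i))$ for $1\le i\le N+1$.

Call $i$ *crowded* if $L_i$ loses a bit in some trace, and either $i$ is not interior or the two traces together lose at least two bits in $Z(i)$. There is an *accident* at $i$ in each of the following cases.

(A1) $L_i$ vanishes in some trace, and $i$ is crowded.

(A2) $L_i$ vanishes in some trace, $i$ is not crowded, and the step from $\sigma_{i-1}$ is not a split.

(A3) Neither $L_i$ nor a neighboring run vanishes in either trace, and the step from $\sigma_i$ is a split.

LEMMA 3.4. *The number $F$ of accidents satisfies $\mathbb EF=O(q^2n)$.*

*Proof.* An index with $l_i\le2$ is crowded with probability at most $8q^2n_i$ if it is interior, and at most $4q$ otherwise. By Lemma 3.1 and $q\ge1/n$, the expected number of such crowded indices is $O(q^2n)$. A run with $l_i\ge2$ vanishes in some trace with probability at most $2q^2$. These two bounds cover (A1).

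For (A2), we have $l_i=1$. By symmetry, suppose $L_i$ vanishes in $r_1$. Lemma 3.2 gives $l_{i-1}=l_{i+1}=c$, so the step can fail to be a split only if $p'=p$. Let $U,V$ be the parts of the two traces that come from $L_{i+2}\cdots L_N$. In this event $p=\pi_c(U)$ and $p'=2+\pi_c(V)$. The pair $U,V$ is independent of the deletion of $L_i$, so Lemma 3.3 bounds the probability by $14q^2l_{i+1}$.

For (A3), suppose by symmetry that $c=K_i'-K_i>0$. Let $U,V$ now come from $L_{i+1}\cdots L_N$. In this event $p=\pi_c(U)$ and $p'=\pi_c(V)$. By independence, a split with $p'=p+2$ has probability at most
$$\sum_{c\ge1}\Pr(K_i'-K_i=c)\cdot14qc\le14q\,\mathbb EK_i'=14q^2l_i.$$
Any other split needs $y=c$, which implies $K_i'\ge k:=\lceil l_i/2\rceil$. If $l_i\ge3$, Markov's inequality for $K_i'(K_i'-1)$ bounds its probability by $q^2l_i(l_i-1)/(k(k-1))\le6q^2$. If $l_i=2$, then $i$ must be crowded, by Lemma 3.2(a). The case $l_i=1$ is impossible, since $L_i$ does not vanish. Summing over $i$ completes the proof. ∎

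LEMMA 3.5. *Some path has price at most $W+\tau D+6\beta F$. If $F=0$, the walk from $(1,1)$ is a path, and its repairs turn $r_1$ into the string that has the runs of $t$ with lengths $l_i-\min(K_i,K_i')$.*

*Proof.* Suppose $L_i$ vanishes in some trace and there is no accident at $i$. Then a split leads from $\sigma_{i-1}$ to $\sigma_{i+2}$. It restores $L_i$ at cost $1/4=w_i$. The triples $\{i-1,i,i+1\}$ that arise in this way are disjoint and contain no other deletion.

Consider an index $j$ outside these triples. If there is no accident at $j-1$, $j$ or $j+1$, then none of these runs vanishes, and a plain step or a stretch leads from $\sigma_j$ to $\sigma_{j+1}$. Its cost is
$$\rho(l_j-K_j,\,l_j-K_j')\le w_j(K_j+K_j').$$
For each remaining $j$, go from $\sigma_j$ to $\sigma_{j+1}$ by at most two skips.

This path has cost at most $W$, at most $D$ conflicts and at most $6F$ skips. When $F=0$ it has no skips, and its repairs are as stated. ∎

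THEOREM 3.1. *For every $t$ and every $0<\eta<1$, the repairs of the walk from $(1,1)$ turn $r_1$ into a string $z$ with $\Delta(z,t)\le\eta$, with probability $1-O(q^2n/\eta)$.*

*Proof.* We have $\Pr(F>0)=O(q^2n)$. If $F=0$, then
$$\Delta(z,t)\le\sum_i\min(K_i,K_i')/l_i\le\sum_iK_iK_i'/l_i.$$
The last sum has expectation $q^2n$. Apply Markov's inequality. ∎

## 4 Reconstructing Structure at Higher Deletion Rates

When $q^2n$ is large, accidents do occur, and the cheapest path need not stay near the true states. We therefore analyze all paths at once. The definitions below are stated for $r_1$ and apply symmetrically to $r_2$.

DEFINITION 4.1. *The step from $(a,b)$* catches *a lone deletion of $r_1$ at $i$ if run $b$ of $r_2$ is clean and one of the following holds.*

- *$l_i\ge2$, run $a$ is what remains of $L_i$, $v_b=l_i$, and the step is a stretch.*
- *$l_i=1$, run $a$ is the fusion of $L_{i-1}$ and $L_{i+1}$, $v_b=l_{i-1}$, and either the step is a split or $l_{i-1}=l_{i+1}$.*

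*A catching step is* exact *unless it is a stretch with $l_i=1$.*

The cleanliness condition ensures that a step catches at most one deletion of the two traces together. An exact step restores the deleted bit, and its cost equals the weight of that bit. A catching step that is not exact costs $1/2$, which is twice the weight of the bit.

Fix the deletions of $r_2$. An *origin* is a pair $(i,b)$, and its walk is the walk from $(a(i),b)$. This walk is empty if a pointer is out of range. Note that $a(i)$ depends only on the deletions in $L_1,\dots,L_{i-1}$.

A *schedule* $S$ of size $h=h(S)$ consists of the origin $(i_0,b_0)=(1,1)$ followed by origins $(i_1,b_1),\dots,(i_h,b_h)$, where
$$1\le i_1<\dots<i_h\le N,\qquad 1\le b_1<\dots<b_h\le n.$$
It assigns each index $i$ to the last origin with $i_k\le i$.

A *segment* of a path is a maximal nonempty sequence of consecutive steps. For each segment that follows a skip, take its first state $(a,b)$ and record $(i,b)$, where $L_i$ contains the first bit of run $a$. This gives the *schedule of the path*. Its size is at most the number of skips, and each segment is an initial part of the walk of its origin.

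DEFINITION 4.2. *An index $i$ is* safe *for a schedule if the following holds. Keep the deletions of $r_1$ in $L_1,\dots,L_{i-1}$, and choose the others in any way that gives a lone deletion at $i$. Then the walk of the origin assigned to $i$ catches that deletion. If no such choice exists, $i$ is also safe.*

For a fixed schedule, the safety of $i$ is determined before the deletions of $r_1$ in $L_i$ are revealed. To show that most indices are safe, we first limit the effect of look-ahead.

LEMMA 4.1. *The step at a conflict $(a,b)$ is unchanged if $u$ is altered only beyond index $a+\min(p_u+1,p_v+3)$. If the next conflict of the walk has first pointer $a'$, that index is at most $a'+4$.*

*Proof.* Such an alteration preserves either $p_u$ or the inequality $p_u\ge p_v+3$. Either one determines the step. After the step, the pointers have advanced by amounts of equal parity, so steps are plain while both traces follow the pattern. Hence $a'\ge a+1+\min(p_u,p_v-2)$. ∎

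LEMMA 4.2. *If a path has $\kappa$ conflicts and $s$ skips, at most $15(D+4\kappa+s)$ indices are unsafe for its schedule.*

*Proof.* Mark a run of $t$ in each of the following cases.

1. It loses a bit in $r_1$.
2. It is a clean run of $r_1$ that is passed by a conflict of the path, or at which the first pointer stands when a skip is made.
3. It is a clean run of $r_1$ that a plain step pairs with a run of $r_2$, and the latter run either is not clean or has index $b+p_v+1$ for some conflict $(a,b)$ of the path.

Each unclean run of $r_2$ accounts for a different deleted bit. So at most $D+4\kappa+s$ runs are marked. Indices that are not interior are safe by definition. By Lemma 3.1, it suffices to prove that an interior index $i$ is safe when $Z(i)$ contains no marked run.

In that case $L_{i-5},\dots,L_{i^*+5}$ are consecutive clean runs of $r_1$. They are passed by plain steps of a single segment, whose origin is the one assigned to $i$. Let $(A,B)$ be the state at $L_i$. Then
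$$v_{B+k}=l_{i+k}\qquad(-5\le k\le i^*-i+5),\tag{4.1}$$
and these runs of $r_2$ are clean.

Change the deletions as in Definition 4.2. This preserves the starting state of the walk and the lengths $u_1,\dots,u_{A-2}$. If the segment had no conflict before $(A,B)$, the new walk reaches $(A-1,B-1)$.

Otherwise, let $(a,b)$ be the last such conflict, and let $p_u,p_v$ be its original pattern lengths. We have $a\le A-6$ and $b\le B-6$. By Lemma 4.1, all earlier steps are unchanged. If the step at $(a,b)$ is unchanged too, the new walk again reaches $(A-1,B-1)$.

Suppose this step changes. Lemma 4.1 then gives
$$a+p_u\ge A-2,\qquad a+p_v\ge A-4.$$
The offsets $B-A$ and $b-a$ differ by at most 2, so $b+p_v+1\ge B-5$. By the third marking rule, $b+p_v+1$ is not among the indices of $v$ in (4.1). It therefore lies beyond all of them. Hence the lengths in (4.1) follow the pattern and are 2-periodic. In particular, $i^*=i$.

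The changed step shifts the offset between the pointers by $\pm2$. Trace $r_1$ still follows the pattern through run $A-2$, and $r_2$ follows it through run $B+5$. So plain steps lead to $(A-1,B'-1)$, where $B'=B\pm2$. By periodicity, $v_{B'+k}=l_{i+k}$ for $-1\le k\le2$, and these runs are clean.

In every case Lemma 3.2 applies, and the new walk catches the deletion. ∎

The next lemma shows that little weight is deleted at unsafe indices, even if the schedule is chosen with hindsight.

LEMMA 4.3. *Let*
$$\Xi_1=\max_S\Big\{\sum_{i\text{ unsafe for }S}\big(w_i\mathbf 1[K_i=1]-2q\big)-4h(S)\ln(1/q)\Big\}.$$
*Then $\mathbb E\,\Xi_1\le2q^2n$.*

*Proof.* Condition on the deletions of $r_2$ and fix $S$. Since $w_i\le1/l_i\le1$,
$$\mathbb E\exp(w_i\mathbf 1[K_i=1])\le1+ql_i(e^{w_i}-1)\le1+2q\le e^{2q}.$$
Reveal the deletions of $r_1$ one run at a time. The safety of $i$ is known before $K_i$ is revealed, so the exponential of the sum over unsafe indices has expectation at most 1. There are at most $\binom nh^2$ schedules of size $h$. Therefore
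$$\mathbb E\,e^{\Xi_1}\le\sum_h\binom nh^2q^{4h}\le(1+q^2)^{2n}.$$
Jensen's inequality completes the proof. ∎

LEMMA 4.4. *There is a random variable $Y$ with $\mathbb EY\le O(q^2n)$ such that the following holds for every path. If the path has $\kappa$ conflicts and $s$ skips, then the total weight $\mu$ of the deletions in both traces that it does not catch satisfies*
$$\mu\le Y+(\tau\kappa+\beta s)/2.$$

*Proof.* We divide the uncaught deletions of $r_1$ into three classes.

First, let $R_1$ be the total weight of the deletions of $r_1$ that are not lone. By Lemma 3.1,
$$\mathbb ER_1\le30q+q^2\sum_in_i=O(q^2n).$$

Second, by Lemma 4.2 and the definition of $\Xi_1$, the lone deletions at indices that are unsafe for the schedule of the path have total weight at most
$$\Xi_1+30q(D+4\kappa+s)+4s\ln(1/q).$$

Third, consider a lone deletion at a safe index. The walk of its origin catches it, at a step whose first pointer $a$ is at the damaged run. The next origin, if there is one, starts beyond run $a$. So either the path contains this step, or it leaves the walk earlier and passes run $a$ by a skip. Different lone deletions damage different runs. This class therefore has weight at most $s$.

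Add the corresponding bounds for $r_2$, and put $Y=R_1+R_2+\Xi_1+\Xi_2+60qD$. Since $q\le1/2$,
$$\mu\le Y+240q\kappa+(8\ln(1/q)+32)s.$$
The bound on $\mathbb EY$ follows from Lemma 4.3 and $\mathbb ED=2qn$. ∎

THEOREM 4.1. *For every $t\in\{0,1\}^n$ and every $1/n\le q\le1/2$, the output $z$ of* Runwise Alignment *on two independent traces satisfies*
$$\mathbb E\,\Delta(z,t)=O(q^2n\log(1/q)).$$

*Proof.* For the cheapest path, let $T=\tau\kappa+\beta s$, and let $\mu$ be its uncaught weight. Write its total step cost as $W-\mu+X$, so that $X$ is the excess of its cost over the weight it catches. An exact step contributes 0 to $X$. Every other step contributes at least half of its cost.

Put $H=\tau D+6\beta F$. Comparison with the path of Lemma 3.5 gives $X+T\le\mu+H$. Lemma 4.4 gives $\mu\le Y+T/2$. Hence $X+T/2\le Y+H$, and so $X+\mu\le2Y+H$. By Lemma 3.4,
$$\mathbb E(X+\mu)=O(q^2n\log(1/q)).\tag{4.2}$$

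Let $z^\circ$ be obtained from $r_1$ by applying only those of its repairs that come from exact steps. A repair moves a string by run distance at most 12 times the cost of its step. Hence $\Delta(z,z^\circ)\le24X$.

The string $z^\circ$ is $r_1$ with some deleted bits restored. The bits still missing are either uncaught or caught by steps that are not exact, so their weight is at most $\mu+X$. Lemma 2.1 gives $\Delta(z^\circ,t)\le12(\mu+X)$. Thus $\Delta(z,t)\le36(X+\mu)$, and (4.2) completes the proof. ∎

**4.1 Edit Distance:** Let $\mathrm{ed}$ denote the least number of bit insertions and deletions that turn one string into another.

COROLLARY 4.1. *Let $\Lambda\ge4$, and let $n_{>\Lambda}$ be the number of bits of $t$ in runs longer than $\Lambda$. Modify* Runwise Alignment *to omit every repair that lengthens a run to more than $\Lambda$. Its output $z$ satisfies*
$$\mathbb E\,\mathrm{ed}(z,t)\le q\,n_{>\Lambda}+O(\Lambda q^2n\log(1/q)).$$

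*Proof.* Each retained repair inserts a number of bits that is at most $\Lambda$ times the cost of its step. So steps that are not exact insert at most $2\Lambda X$ bits. Every bit in a run of length at most $\Lambda$ has weight at least $1/\Lambda$. So at most $\Lambda(\mu+X)$ such bits are still missing after the retained exact repairs. The longer runs lose $q\,n_{>\Lambda}$ bits in expectation. Apply (4.2). ∎

**4.2 Lower Bounds:** We reduce to distinguishing two binomial distributions, as in [3]. Viewing the loss of a whole pair $01$ as a deletion of probability $q^2$ is an idea used in [11]. Concatenating independent hard blocks is the approach of [10].

LEMMA 4.5. *For $k\ge1$ and $0<\gamma<1$, the total variation distance between $m$ independent samples of $\mathrm{Bin}(k-1,1-\gamma)$ and of $\mathrm{Bin}(k,1-\gamma)$ is at most $\sqrt{m/(k\gamma)}$. The distance between $m$ traces of $(01)^{k-1}$ and of $(01)^k$ is at most $\sqrt{m/(kq^2)}$.*

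*Proof.* The likelihood ratio at $j$ is $(k-j)/(k\gamma)$, so the $\chi^2$-divergence for one sample is $(1-\gamma)/(k\gamma)$. For $m$ samples, the distance is thus at most $\frac12\sqrt{e^{m/(k\gamma)}-1}$. This gives the first claim when $m\le k\gamma$, and the claim is trivial otherwise.

A trace of $(01)^k$ can be generated, without knowing $k$, from the number of pairs that are not wholly deleted. This number is distributed as $\mathrm{Bin}(k,1-q^2)$, which gives the second claim. ∎

A *block* is a string that begins with 0, ends with 1 and has no run longer than 2.

LEMMA 4.6. *Let $\nu_0,\nu_1$ be distributions on disjoint sets of blocks of length $\ell\le n-6$. Let $Q_\theta$ be the law of $m$ traces of one block drawn from $\nu_\theta$. Suppose $Q_0$ and $Q_1$ are within total variation distance $1/8$. Then every algorithm using $m$ traces has expected run distance $\Omega(n/\ell)$ on some string of length $n$ with no run longer than 3.*

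*Proof.* Let $J=\lfloor n/(\ell+6)\rfloor$, and choose a uniform label $\theta\in\{0,1\}^J$. For each $j$, independently draw a block $x_j$ from $\nu_{\theta_j}$ and form the *unit* $111\,x_j\,000$. Concatenate the units, and pad with $1010\cdots$ to length $n$.

Suppose two strings of this form are within run distance $J/150$. In an optimal matching, each unmatched run or unequal pair costs at least $1/3$. So all but $J/50$ units of the first string are matched, with equal lengths, to consecutive runs of the second. Those runs form an identical unit. The two labels therefore have a common subsequence of length $J-d$, where $d=\lfloor J/50\rfloor$. By the triangle inequality, the strings of this form within distance $J/300$ of any given output carry at most $\binom Jd^22^d\le2^{J/2}$ labels.

Give the algorithm the traces of each block separately, which can only help it. We can write $Q_\theta=\frac78Q+\frac18Q_\theta'$, with $Q$ independent of $\theta$. So this information can be simulated by revealing each $\theta_j$ independently with probability $1/8$.

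With probability at least $1/2$, at most $J/4$ coordinates are revealed. In that case, any list of $2^{J/2}$ labels contains $\theta$ with conditional probability at most $2^{-J/4}\le2^{-1/4}$. Hence the error exceeds $J/300$ with probability at least $(1-2^{-1/4})/2$. ∎

THEOREM 4.2. *If $n\ge1100m/q^2$, every algorithm using $m$ traces has expected run distance $\Omega(q^2n/m)$ on some string of length $n$. If $n\ge600/q$, every algorithm using one trace has expected run distance $\Omega(qn)$ on some string of length $n$. Both bounds hold for strings with no run longer than 3, and both also hold for edit distance.*

*Proof.* For the first bound, let $k=\lceil256m/q^2\rceil$. Take $\nu_0$ and $\nu_1$ to be concentrated on
$$(01)^k\,0011\,(01)^{k-1}\qquad\text{and}\qquad(01)^{k-1}\,0011\,(01)^k.$$
By Lemma 4.5, their $m$-trace laws are within distance $2\sqrt{m/(kq^2)}\le1/8$. Apply Lemma 4.6.

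For the second bound, let $k=\lceil128/q\rceil$ and $x=(01)^k$. Let $x'$ be $x$ with one uniformly chosen bit removed. Take the laws of $01\,x'x\,01$ and $01\,xx'\,01$. Their supports are disjoint, since removing different bits from an alternating string gives different strings.

One trace of $x$ keeps a uniformly random set of positions of size $\mathrm{Bin}(2k,1-q)$. One trace of $x'$ keeps a uniformly random set of positions of $x$ of size $\mathrm{Bin}(2k-1,1-q)$. By Lemma 4.5, the two trace laws are within distance $2/\sqrt{2kq}\le1/8$. Apply Lemma 4.6 again.

Finally, inserting or deleting one bit moves a string by run distance at most 3, so $\mathrm{ed}\ge\Delta/3$. ∎

THEOREM 4.3. *Determining the number of runs of every string of length $n\ge4$, with probability at least $2/3$, requires $\Omega(q^2n)$ traces.*

*Proof.* Let $k=\lfloor n/4\rfloor$. The strings $(01)^k0^{n-2k}$ and $(01)^{k-1}0^{n-2k+2}$ have different numbers of runs. Apply Lemma 4.5 once to the alternating parts, and twice with $\gamma=q$ to the final runs. The $m$-trace laws are within distance $O(\sqrt{m/(q^2n)})$. Success with probability $2/3$ requires distance at least $1/3$. ∎

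## A Proof of Lemma 3.3

Let $x$ be the string, let $k_0=\pi_c(x)$, and let $e$ be the total length of its first $k_0$ runs. Write $f(k)=\Pr(\pi_c(U)=k)$. We claim that $f(k)\le7qc$ for every $k\ne k_0$.

If none of the first $e+c+1$ bits is deleted, then $\pi_c(U)=k_0$. Otherwise, let $j$ be the position of the first deleted bit. Suppose that $2\le j\le e-c$ and that none of the next $c$ bits is deleted. Let $j$ lie in run number $h$. Then $2\le h<k_0$, and run $h+1$ survives whole.

If run $h$ has length $c\ge2$, it shrinks to length $c-1$, and $\pi_c(U)=h-1$. If it has length 1, its neighbors fuse into a run of length at least $2c$, and $\pi_c(U)=h-2$.

So the event $\pi_c(U)=k\ne k_0$ implies one of the following:

- $j=1$;
- $e-c<j\le e+c+1$;
- one of the $c$ bits after $j$ is deleted;
- $j\le e$, and $j$ lies in run $k+1$ or run $k+2$.

These have probabilities at most $q$, $(2c+1)q$, $cq$ and $(c+1)q$, respectively. Their sum is at most $7qc$, which proves the claim.

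At least one of $k$ and $k+2$ differs from $k_0$. Therefore
$$\Pr(\pi_c(V)=\pi_c(U)+2)=\sum_kf(k)f(k+2)\le7qc\sum_k\big(f(k)+f(k+2)\big)\le14qc.\qquad∎$$
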